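# Cyclic-Polytope Bounds for ESSs of Prescribed Support Size Under Sign or Inertia Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The evolutionarily stable states (ESSs) of a partnership game with $n$ strategies are the strict local maximizers of a quadratic form over the standard simplex. Bomze and Schachinger produced many ESSs of a given support size $k$ by perturbing cyclically symmetric negative-semidefinite matrices. For $n\le 19$ they showed by computation that their counts are maximal within that method. We prove a bound for all orders which does not require cyclic symmetry. The number of ESSs of support size $k$ is at most the number of facets of the cyclic $(n-k)$-polytope with $n$ vertices, provided that the matrix is *$k$-balanced*, a sign condition on Schur complements. Every family of supports of size $k$ certified by the perturbation method occurs in this class, and within the class the bound is attained for $k\in\{2,3,n-3,n-2\}$ and all $n\ge5$. The same bound holds if the form has at most one positive eigenvalue along the simplex, in which case there are $O(1.6181^n)$ ESSs in total. For $k=3$ it also holds if there are at most two negative eigenvalues. Whether it holds for all symmetric matrices remains open.

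**Keywords** Evolutionary stability · Quadratic optimization · Local solutions · Upper bound theorem

## 1 Introduction

### 1.1 Motivation

Let $\mathsf A\in\mathcal S^n$ be a symmetric $n\times n$ matrix. The ESSs of the partnership game with payoff matrix $\mathsf A$ are the strict local solutions of the standard quadratic optimization problem

$$\max_{\mathbf x\in\Delta^n}\mathbf x^\top\mathsf A\mathbf x,\qquad \Delta^n=\{\mathbf x\in\mathbb R^n_+:\mathbf e^\top\mathbf x=1\},\tag{1}$$

where $\mathbf e$ is the all-ones vector. Their supports form an antichain, so there are at most $\binom n{\lfloor n/2\rfloor}$ of them [15]. The maximal number has an exponential growth rate $\gamma\le2$ [5], and $\gamma\ge15120^{1/24}\approx1.4933$ by [3].

For a prescribed support size $k$, the maximal number is known when $k\le2$ or $k\ge n-2$ [5,6]; see [4] for asymptotic questions. Any $k+1$ strategies contain at most two supports of size $k$ [16]. By double counting, this gives the bound $O(n^{d-1})$ when $d=n-k$ is fixed.

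Bomze and Schachinger [2] constructed matrices of order $n\le23$ with many ESSs of support size $k$. For $n\le19$ their counts are maximal among cyclically symmetric matrices that occur, in positive proportion, arbitrarily near a negative-semidefinite matrix of rank $k-1$. Our purpose is to obtain maximality statements that hold for every order and for larger classes of matrices. Put

$$\Phi(n,k):=\binom{\lfloor (n+k)/2\rfloor}{k}+\binom{\lfloor (n+k-1)/2\rfloor}{k}.\tag{2}$$

For $k<n$ this is the number of facets of the cyclic $(n-k)$-polytope with $n$ vertices. We prove that $\mathsf A$ has at most $\Phi(n,k)$ ESSs of support size $k$ in each of the following cases:

- $\mathsf A$ is $k$-balanced, as defined in Sect. 1.2 (Theorem 4);
- $\mathsf A$ has at most one positive eigenvalue on $\mathbf e^\perp$ (Theorem 5);
- $k=3$ and $\mathsf A$ has at most two negative eigenvalues on $\mathbf e^\perp$ (Theorem 11).

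In the first two cases, the exponential base drops from $2$ to the golden ratio $\varphi$, and the exponent $d-1$ drops to $\lfloor d/2\rfloor$. For $k$-balanced matrices this exponent is optimal, and the bound is exact for $k\in\{2,3,n-3,n-2\}$ and $n\ge 5$ (Theorem 10). The bound is exact in the third case as well. Along the way we solve the optimization problem of [2] for $k=3$ in closed form (Corollary 9). All our upper bounds carry one of the hypotheses above, and we obtain no new bound on $\gamma$ itself.

The points perturbed in [2] are vertices of a polytope, so McMullen's upper bound theorem [13] limits their number directly. Keiding [11] used that theorem to count Nash equilibria. Under our hypotheses no polytope is given, and we adapt the proof of Alon and Kalai [1] instead. Splitting the directions at a point into ascending and descending ones is a classical device; see also [14]. What we add are ways to derive such a splitting from the quadratic form.

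### 1.2 Notation and Preliminaries

Let $N=\{1,\dots,n\}$ and let $I(\mathbf x)=\{i:x_i>0\}$ be the support of $\mathbf x\in\Delta^n$. An ESS $\mathbf p$ is *quasistrict* if $(\mathsf A\mathbf p)_i<\mathbf p^\top\mathsf A\mathbf p$ for all $i\notin I(\mathbf p)$. As in [2], $\operatorname{qpattern}(\mathsf A)$ is the set of supports of quasistrict ESSs.

For $\emptyset\ne S\subseteq N$ put
$$H_S:=\{\mathbf v\in\mathbb R^n:\mathbf e^\top\mathbf v=0,\ v_i=0\text{ for }i\notin S\},\qquad H:=H_N .$$
We call $S$ *concave* if $\mathsf A$ is negative-definite on $H_S$. The numbers of positive and negative eigenvalues of the form $\mathbf v^\top\mathsf A\mathbf v$ on $H$ are denoted by $\nu_+(\mathsf A)$ and $\nu_-(\mathsf A)$.

Let $R$ be concave and $r\in R$. For $a\notin R$ there is a unique $\mathbf z_a\in\mathbf e_a-\mathbf e_r+H_R$ with $\mathbf z_a^\top\mathsf A\mathbf w=0$ for all $\mathbf w\in H_R$, and it does not depend on $r$. Define the Schur complement
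$$\mathsf M^R=(m_{ab})_{a,b\notin R},\qquad m_{ab}:=-\mathbf z_a^\top\mathsf A\mathbf z_b .$$
Every $\mathbf v\in H$ can be written uniquely as $\mathbf v=\mathbf w+\sum_{a\notin R}v_a\mathbf z_a$ with $\mathbf w\in H_R$, and then

$$\mathbf v^\top\mathsf A\mathbf v=\mathbf w^\top\mathsf A\mathbf w-\sum_{a,b\notin R}m_{ab}v_av_b .\tag{3}$$

Hence $R\cup\{a\}$ is concave if and only if $m_{aa}>0$, and $\mathsf M^R$ has exactly $\nu_-(\mathsf A)-|R|+1$ positive eigenvalues.

**Proposition 1** *Let $\mathbf p\ne\mathbf q$ be ESSs of $\mathsf A$, and put $\mathbf v=\mathbf q-\mathbf p$.*

**(a)** *The support of every ESS is concave.*

**(b)** *We have $\mathbf v^\top\mathsf A\mathbf v>0$. In particular, $I(\mathbf p)\neq I(\mathbf q)$.*

**(c)** *For every concave $R$ we have $\sum_{a,b\notin R}m_{ab}v_av_b<0$.*

*Proof* (a) An ESS is a strict local maximizer of a quadratic function in the relative interior of its face.

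(b) The first-order conditions give $\mathbf v^\top\mathsf A\mathbf p\le0\le\mathbf v^\top\mathsf A\mathbf q$, so $\mathbf v^\top\mathsf A\mathbf v\ge0$. In case of equality both terms vanish. The objective is then constant between $\mathbf p$ and $\mathbf q$, contradicting strictness. The second claim follows with (a).

(c) Combine (b) and (3). □

For $2\le k<n$, we call $\mathsf A$ **$k$-balanced** if for every concave $R$ with $|R|=k-1$ there are signs $\sigma_a\in\{-1,1\}$ such that

$$\sigma_a\sigma_b\,m_{ab}\ge0\qquad\text{for all }a,b\notin R.\tag{4}$$

**Proposition 2** *Let $2\le k<n$. If all $k$-element subsets of $N$ are concave and $\nu_-(\mathsf A)=k-1$, then all matrices in a neighbourhood of $\mathsf A$ are $k$-balanced. This applies to $\mathsf A=-\mathsf F\mathsf F^\top$ whenever any $k$ rows of $\mathsf F\in\mathbb R^{n\times(k-1)}$ are affinely independent.*

*Proof* Every $R$ with $|R|=k-1$ is concave, and $\mathsf M^R$ has exactly one positive eigenvalue. Write $\mathsf M^R=\mathbf t\mathbf t^\top-\mathsf Q$ with $\mathsf Q$ positive-semidefinite. From $m_{aa}>0$ we get
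$$|q_{ab}|\le\sqrt{q_{aa}q_{bb}}<|t_at_b| .$$
So (4) holds strictly with $\sigma_a=\operatorname{sign}t_a$, and it persists under small changes of $\mathsf A$. For $\mathsf A=-\mathsf F\mathsf F^\top$ we have $\nu_-(\mathsf A)\le k-1$, and a set is concave exactly when its rows are affinely independent. This gives the last claim. □

## 2 Main Results

In Sect. 2.1 we isolate a counting lemma for ordered families of supports. Section 2.2 supplies two suitable orders and derives the upper bounds. In Sect. 2.3 we show that the supports of size $k$ certified by the method of [2] can be realized by $k$-balanced matrices. Section 2.4 gives an explicit perturbation which succeeds at all vertices for every negative-semidefinite matrix of rank at most two, and Sect. 2.5 applies it under cyclic symmetry. Exact values are collected in Sect. 2.6.

### 2.1 Ordered Families of Supports

We use the skew Bollobás inequality of Frankl [8] and Kalai [10]. It concerns finite sets $X_1,Y_1,\dots,X_h,Y_h$ with $|X_s|\le k$ and $|Y_s|\le \ell$. If $X_s\cap Y_s=\emptyset$ for all $s$, and $X_s\cap Y_t\ne\emptyset$ for all $s<t$, then $h\le\binom{k+\ell}k$.

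**Lemma 3** *Let $\mathcal P\subseteq\Delta^n$ be a finite, totally ordered set of points of support size $k$. Suppose that for each $\mathbf p\in\mathcal P$ the set $N\setminus I(\mathbf p)$ is the disjoint union of two sets $U(\mathbf p)$ and $D(\mathbf p)$ such that, for all $\mathbf q\in\mathcal P\setminus\{\mathbf p\}$,*

$$\begin{aligned}I(\mathbf q)\subseteq I(\mathbf p)\cup U(\mathbf p)&\ \Longrightarrow\ \mathbf q>\mathbf p,\\ I(\mathbf q)\subseteq I(\mathbf p)\cup D(\mathbf p)&\ \Longrightarrow\ \mathbf q<\mathbf p.\end{aligned}\tag{5}$$

*Then $|\mathcal P|\le\Phi(n,k)$.*

*Proof* Put $d=n-k$. If $\mathbf q<\mathbf p$, the first implication shows that $I(\mathbf q)$ meets $D(\mathbf p)$. List the points with $|D(\mathbf p)|\le\lfloor d/2\rfloor$ in increasing order, and apply the skew inequality to the pairs $(I(\mathbf p),D(\mathbf p))$. There are at most $\binom{k+\lfloor d/2\rfloor}k$ such points.

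All other points satisfy $|U(\mathbf p)|\le\lfloor(d-1)/2\rfloor$. If $\mathbf q>\mathbf p$, the second implication shows that $I(\mathbf q)$ meets $U(\mathbf p)$. Listing these points in decreasing order, we find at most $\binom{k+\lfloor(d-1)/2\rfloor}k$ of them. The two bounds add up to (2). □

### 2.2 Upper Bounds

**Theorem 4** *Let $2\le k<n$. A $k$-balanced matrix $\mathsf A\in\mathcal S^n$ has at most $\Phi(n,k)$ ESSs of support size $k$.*

*Proof* Order these ESSs lexicographically: $\mathbf q>\mathbf p$ if the first nonzero entry of $\mathbf q-\mathbf p$ is positive. Fix one of them, $\mathbf p$, and put
$$I=I(\mathbf p),\qquad i=\min I,\qquad R=I\setminus\{i\}.$$
The set $R$ is concave by Proposition 1(a). Choose signs as in (4), normalized so that $\sigma_i=1$, and define
$$D(\mathbf p):=\{a\notin I: a>i,\ \sigma_a=1\},\qquad U(\mathbf p):=N\setminus(I\cup D(\mathbf p)).$$

Let $\mathbf q\neq\mathbf p$ be an ESS and $\mathbf v=\mathbf q-\mathbf p$. By (4) and Proposition 1(c), the numbers $\sigma_av_a$ with $a\notin R$ include both a positive and a negative one. Note that $v_a=q_a\ge0$ for $a\notin I$.

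Suppose $I(\mathbf q)\subseteq I\cup D(\mathbf p)$. Then $\sigma_av_a\ge0$ for all $a\notin I$, which forces $v_i<0$. Since $v_a=0$ for $a<i$, we have $\mathbf q<\mathbf p$.

Suppose $I(\mathbf q)\subseteq I\cup U(\mathbf p)$. If $q_a>0$ for some $a<i$, then $\mathbf q>\mathbf p$, because $\mathbf p$ vanishes before position $i$. Otherwise $\sigma_av_a\le0$ for all $a\notin I$. This forces $v_i>0$, and again $\mathbf q>\mathbf p$.

Thus (5) holds, and Lemma 3 applies. □

The next result needs no assumption on individual faces, and it covers all support sizes at once.

**Theorem 5** *Let $\mathsf A\in\mathcal S^n$ satisfy $\nu_+(\mathsf A)\le1$. Then $\mathsf A$ has at most $\Phi(n,k)$ ESSs of support size $k$ for every $k\in N$, and fewer than $2\varphi^n$ ESSs in total.*

*Proof* On $H$ we can write
$$\mathbf v^\top\mathsf A\mathbf v=\tau(\mathbf v)^2-\rho(\mathbf v)^2$$
with a linear form $\tau$ and a seminorm $\rho$. By Proposition 1(b), the difference $\mathbf v$ of two distinct ESSs satisfies $|\tau(\mathbf v)|>\rho(\mathbf v)$. We therefore obtain a total order by declaring $\mathbf q>\mathbf p$ if $\tau(\mathbf q-\mathbf p)>0$.

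Fix an ESS $\mathbf p$ with support $I$. As $I$ is concave, $|\tau|\le\rho$ on $H_I$. By the Hahn–Banach theorem there is a linear form $\tau'$ on $H$ which agrees with $\tau$ on $H_I$ and satisfies $|\tau'|\le\rho$ everywhere. The form $\lambda=\tau-\tau'$ vanishes on $H_I$, so it can be written as
$$\lambda(\mathbf v)=\sum_{a\notin I}\lambda_av_a .$$
For any other ESS $\mathbf q$ we have $|\tau'(\mathbf q-\mathbf p)|<|\tau(\mathbf q-\mathbf p)|$. Hence $\lambda(\mathbf q-\mathbf p)=\sum_{a\notin I}\lambda_aq_a$ is nonzero and has the sign of $\tau(\mathbf q-\mathbf p)$. It follows that (5) holds with
$$U(\mathbf p)=\{a\notin I:\lambda_a>0\},\qquad D(\mathbf p)=\{a\notin I:\lambda_a\le0\}.$$
Lemma 3 gives the first claim.

For the second, let $f_m$ be the Fibonacci numbers, so that $\sum_i\binom{m-i}i=f_{m+1}$. Splitting the sum according to the parity of $n-k$ gives
$$\sum_{k=1}^n\Phi(n,k)=(f_{n+1}+f_n)+(f_n+f_{n-1})-2=f_{n+3}-2<2\varphi^n .\qquad\square$$

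*Remark 1* The only properties of ESSs used above are Proposition 1(a) and (b). They also hold for a nonsymmetric payoff matrix. Part (a) is the stability condition for mutants within the support, and equality in (b) would violate the stability condition of $\mathbf p$ against $\mathbf q$. So Theorems 4 and 5, and the bound in Theorem 11 below, hold for every matrix game whose symmetric part satisfies the respective hypothesis.

### 2.3 Perturbation

Let $\mathsf A=-\mathsf F\mathsf F^\top$, let $\mathbf u_1^\top,\dots,\mathbf u_n^\top$ be the rows of $\mathsf F$, and assume that the polytope
$$P:=\Delta^n\cap\ker\mathsf F^\top$$
is nonempty. Its vertices are the points $\mathbf p\in P$ for which the $\mathbf u_i$, $i\in I(\mathbf p)$, are affinely independent. They form the set called $\mathcal E(\mathsf A)$ in [2].

We say that $\mathsf B\in\mathcal S^n$ *certifies* a vertex $\mathbf p$ with support $I$ if there are $\boldsymbol\mu\in\operatorname{span}\{\mathbf u_i:i\in I\}$ and $\lambda\in\mathbb R$ such that

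$$\mathbf r:=\mathsf B\mathbf p-\mathsf F\boldsymbol\mu-\lambda\mathbf e\quad\text{satisfies}\quad r_i=0\ \ (i\in I),\qquad r_a<0\ \ (a\notin I).\tag{6}$$

This is condition (7) of [2], written with multipliers. Accordingly, part (a) of the next lemma is a special case of [2, Lemma 2].

**Lemma 6** *Let $\mathsf B$ certify all members of a set $\mathcal P$ of vertices of $P$.*

**(a)** *For all small $\varepsilon>0$ we have $\{I(\mathbf p):\mathbf p\in\mathcal P\}\subseteq\operatorname{qpattern}(\mathsf A+\varepsilon\mathsf B)$.*

**(b)** *Let $2\le k<n$. If $\mathsf F$ has $k-1$ columns and all members of $\mathcal P$ have support size $k$, then $\{I(\mathbf p):\mathbf p\in\mathcal P\}\subseteq\operatorname{qpattern}(\mathsf A')$ for some $k$-balanced $\mathsf A'\in\mathcal S^n$.*

*Proof* (a) Let $\mathbf p\in\mathcal P$, $I=I(\mathbf p)$ and $\mathsf A_\varepsilon=\mathsf A+\varepsilon\mathsf B$. For small $\varepsilon\ge0$ the set $I$ is concave for $\mathsf A_\varepsilon$. Hence the linear system
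$$(\mathsf A_\varepsilon\mathbf x)_i=v\ \ (i\in I),\qquad x_a=0\ \ (a\notin I),\qquad\mathbf e^\top\mathbf x=1$$
in $(\mathbf x,v)$ is nonsingular. Since $\mathbf u_i=\mathsf F^\top(\mathbf e_i-\mathbf p)$, there is $\mathbf z\in H_I$ with $\mathsf F^\top\mathbf z=\boldsymbol\mu$. Then
$$\mathsf A_\varepsilon(\mathbf p+\varepsilon\mathbf z)=\varepsilon(\lambda\mathbf e+\mathbf r)+O(\varepsilon^2).$$
The solution of the system therefore satisfies $\mathbf x=\mathbf p+\varepsilon\mathbf z+O(\varepsilon^2)$ and $\mathsf A_\varepsilon\mathbf x-v\mathbf e=\varepsilon\mathbf r+O(\varepsilon^2)$. For small $\varepsilon>0$ it is an equilibrium with concave support $I$ and strict inequalities outside $I$. Such a point is a quasistrict ESS [2, Proposition 1(c)].

(b) For each $\mathbf p\in\mathcal P$, the $k\times k$ matrix with rows $(\mathbf u_i^\top,1)$, $i\in I(\mathbf p)$, is invertible. So $\mathbf p$, $\boldsymbol\mu$ and $\lambda$ are determined by the support and depend continuously on $\mathsf F$. Positivity on the support and the inequalities in (6) survive small changes of $\mathsf F$. We may thus assume that any $k$ rows of $\mathsf F$ are affinely independent. Now apply (a) and Proposition 2. □

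**Proposition 7** *Let $Q\subseteq\mathbb R^d$ be a simple $d$-polytope with $n\ge d+2$ facets, all of whose vertices lie on a sphere, and let $k=n-d$. Then some $k$-balanced matrix in $\mathcal S^n$ has at least as many ESSs of support size $k$ as $Q$ has vertices.*

*Proof* Assume the sphere is the unit sphere, and write $Q=\{\mathbf y:\ell_i(\mathbf y)\ge0,\ i\in N\}$ with affine functions $\ell_i$. As $Q$ is bounded, we can scale them so that $\sum_i\ell_i\equiv1$. There is an injective linear map $L:\mathbb R^{d+1}\to\mathbb R^n$ with $L(\mathbf y,1)=(\ell_i(\mathbf y))_{i\in N}$. Choose $\mathsf F\in\mathbb R^{n\times(k-1)}$ and $\mathsf B\in\mathcal S^n$ such that
$$\ker\mathsf F^\top=\operatorname{im}L,\qquad L(\mathbf y,t)^\top\mathsf B\,L(\mathbf y',t')=\mathbf y^\top\mathbf y'-tt'.$$
Then $P=L(Q\times\{1\})$, and every vertex $\mathbf p=L(\mathbf y,1)$ has a support $I$ of size $k$.

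Define $\boldsymbol\mu$ and $\lambda$ by the equations in (6). For $a\notin I$, the edge at $\mathbf p$ that leaves facet $a$ ends in a vertex $\mathbf q=L(\mathbf y',1)$ with $q_a>0$ and $I(\mathbf q)\subseteq I\cup\{a\}$. Therefore
$$q_ar_a=(\mathbf q-\mathbf p)^\top\mathbf r=(\mathbf q-\mathbf p)^\top\mathsf B\mathbf p=\mathbf y^\top\mathbf y'-1<0 .$$
So $\mathsf B$ certifies every vertex, and Lemma 6(b) applies. □

### 2.4 Construction in Rank Two

In [2], a largest set of simultaneously certified vertices is found by solving a maximum feasible subsystem problem. In rank at most two, the whole system is always feasible.

Let $\kappa$ be the even, $2\pi$-periodic function with
$$\kappa(\theta)=\left(\theta-\tfrac{2\pi}3\right)\sin\theta\qquad(0\le\theta\le\pi).$$
Given $\mathsf F\in\mathbb R^{n\times2}$, write each nonzero row as $\mathbf u_i=\|\mathbf u_i\|\,\mathbf c(\theta_i)$, where $\mathbf c(\theta)=(\cos\theta,\sin\theta)^\top$. Define $\mathsf B$ by $b_{ii}=0$ and, for $i\ne j$,

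$$b_{ij}=\begin{cases}\|\mathbf u_i\|\,\|\mathbf u_j\|\,\kappa(\theta_i-\theta_j)&\text{if }\mathbf u_i,\mathbf u_j\text{ are nonzero with different directions},\\-1&\text{otherwise.}\end{cases}\tag{7}$$

**Theorem 8** *For every $\mathsf F\in\mathbb R^{n\times2}$ with $P\neq\emptyset$, the matrix (7) certifies all vertices of $P$.*

*Proof* Let $\mathbf p$ be a vertex with support $I$. We take $\lambda=0$ throughout. If $I=\{i\}$, then $\mathbf u_i$ is zero, and (6) holds with $\boldsymbol\mu=\mathbf 0$.

Otherwise $|I|\in\{2,3\}$, and the $\mathbf u_i$, $i\in I$, are nonzero with distinct directions. Put $w_i=p_i\|\mathbf u_i\|$, so that $\sum_{i\in I}w_i\mathbf c(\theta_i)=\mathbf 0$, and let
$$g(\theta):=\sum_{i\in I}w_i\,\kappa(\theta-\theta_i)-\boldsymbol\mu^\top\mathbf c(\theta).$$
The entries of $\mathbf r$ in (6) are
$$r_j=\begin{cases}-1&\text{if }\mathbf u_j=\mathbf 0,\\ \|\mathbf u_j\|\,g(\theta_i)-p_i&\text{if }j\notin I\text{ and }\mathbf u_j\text{ has the direction of some }\mathbf u_i,\ i\in I,\\ \|\mathbf u_j\|\,g(\theta_j)&\text{otherwise.}\end{cases}$$
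So it suffices to find an admissible $\boldsymbol\mu$ for which $g$ vanishes at the directions $\theta_i$, $i\in I$, and is negative at all other directions.

If $|I|=2$, the two directions are opposite and have the same weight $w$. Take $\boldsymbol\mu=\mathbf 0$. At angular distance $\omega\in[0,\pi]$ from one of them, $g$ has the value
$$w\,\bigl(\kappa(\omega)+\kappa(\pi-\omega)\bigr)=-\tfrac\pi3\,w\sin\omega ,$$
as required.

Now let $I=\{1,2,3\}$, say. Let $\alpha_i\in(0,\pi)$ be the angle between the two vectors other than $\mathbf u_i$. Then $\alpha_1+\alpha_2+\alpha_3=2\pi$, and $w_i=s\sin\alpha_i$ for some $s>0$. Choose $\boldsymbol\mu$ so that $g(\theta_1)=g(\theta_2)=0$. Since
$$\sum_{i\in I}w_i\,g(\theta_i)=2s^2\sin\alpha_1\sin\alpha_2\sin\alpha_3\sum_{i=1}^3\left(\alpha_i-\tfrac{2\pi}3\right)=0,$$
we also have $g(\theta_3)=0$.

By symmetry it remains to show that $g<0$ on the open arc of length $\alpha_3$ between $\theta_1$ and $\theta_2$. Among the six directions $\theta_i$ and $\theta_i+\pi$, this arc contains only $\theta^*=\theta_3+\pi$. On either side of $\theta^*$ we have
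$$\kappa(\theta-\theta_i)=(\theta-\beta_i)\sin(\theta-\theta_i)$$
with suitable constants $\beta_i$. Because $\sum_iw_i\sin(\theta-\theta_i)\equiv0$, the terms with the factor $\theta$ cancel in $g$. Hence there are linear forms $L_-,L_+$ on $\mathbb R^2$ such that $g=L_-\circ\mathbf c$ before $\theta^*$ and $g=L_+\circ\mathbf c$ after $\theta^*$.

The derivative of $\kappa$ jumps at $\pi$ from $-\pi/3$ to $\pi/3$. Thus
$$(L_+-L_-)(\mathbf c(\theta))=\tfrac{2\pi}3\,w_3\sin(\theta-\theta^*),$$
and on the whole closed arc $g=G\circ\mathbf c$ with $G=\max\{L_-,L_+\}$. The function $G$ is sublinear and vanishes at $\mathbf c(\theta_1)$ and $\mathbf c(\theta_2)$, so $g(\theta^*)\le0$. If $g(\theta^*)=0$, each of $L_-$ and $L_+$ would vanish at two independent vectors, contradicting $L_-\ne L_+$. So $g(\theta^*)<0$, and linearity on the two subcones gives $g<0$ on the open arc. □

*Remark 2* The form $\mathbf x^\top\mathsf B\mathbf x$ vanishes at all vertices of $P$. Unexpected quadrics of this kind were observed computationally for duals of small cyclic polytopes in [7, Question 3.13].

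### 2.5 Cyclic Symmetry

For support size $3$, the candidate matrices of [2, Sect. 2.4] are, up to positive factors and added multiples of $\mathbf e\mathbf e^\top$, the matrices $-\mathsf F\mathsf F^\top$ with
$$\mathbf u_j=\mathbf c(2\pi hj/n)\quad(j\in N),\qquad 1\le h<n/2 .$$

**Corollary 9** *Let $n\ge5$, and let $o$ be the largest odd divisor of $n$. Over these candidate matrices, the largest number of vertices of support size $3$ certified by one matrix $\mathsf B$ is*
$$\tfrac1{24}\max\left\{n^3\left(1-o^{-2}\right),\ n(n-2)(n-4)\right\}.$$
*It is attained by a cyclically symmetric $\mathsf B$.*

*Proof* The matrix (7) is cyclically symmetric here, and it certifies all vertices. So we only have to count them. The $\mathbf u_j$ form a regular $m$-gon with each vertex repeated $n/m$ times, where $m=n/\gcd(h,n)$ can be any divisor of $n$ with $m\ge3$. Exactly $m\binom{\lfloor m/2\rfloor}2$ triples of its vertices lie in a closed half-plane through the origin. The number of triangles with the origin in their interior is therefore

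$$T(m)=\begin{cases}(m^3-m)/24&\text{for odd }m,\\ m(m-2)(m-4)/24&\text{for even }m.\end{cases}\tag{8}$$

The required count is $(n/m)^3\,T(m)$, which increases with $m$ within each parity class. For odd $n$ the first term of the stated maximum is the larger one. □

The formula agrees with all entries for support size $3$ in [2, Tables 2–4]. In particular it shows that the entries $320$, $385$, $440$ and $506$ for $n=20,\dots,23$ are optimal for the problem posed there.

### 2.6 Results

Let $b(n,k)$ be the largest number of ESSs of support size $k$ of a $k$-balanced matrix in $\mathcal S^n$.

**Theorem 10** **(a)** *For $n\ge5$ and $k\in\{2,3,n-3,n-2\}$ we have $b(n,k)=\Phi(n,k)$. Explicitly,*
$$b(n,2)=\left\lfloor \tfrac{n^2}4\right\rfloor,\qquad b(n,3)=\begin{cases}(n^3-n)/24,&n\text{ odd},\\(n^3-4n)/24,&n\text{ even},\end{cases}$$
$$b(n,n-3)=2n-4,\qquad b(n,n-2)=n .$$

**(b)** *For fixed $d\ge2$ we have $b(n,n-d)=\Theta(n^{\lfloor d/2\rfloor})$ as $n\to\infty$.*

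*Proof* All upper bounds follow from Theorem 4.

For $k=2$, $k=n-3$ and $k=n-2$, apply Proposition 7 to the following polytopes, respectively: a product of two regular simplices with $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$ vertices, a prism over a regular $(n-2)$-gon, and a regular $n$-gon.

For $k=3$ and odd $n$, let the $\mathbf u_i$ be the vertices of a regular $n$-gon on the unit circle. For even $n$, take a regular $(n+1)$-gon and delete one vertex. By (8), the number of vertices of $P$ of support size $3$ is $T(n)$ in the first case and $T(n+1)\frac{n-2}{n+1}$ in the second. Both equal $\Phi(n,3)$. Now use Theorem 8 and Lemma 6(b).

For (b), apply Proposition 7 to a product of $\lfloor d/2\rfloor$ regular polygons with nearly equal numbers of sides, multiplied by a segment if $d$ is odd. □

By Lemma 6(b) and Theorem 4, the perturbation method never certifies more than $\Phi(n,k)$ supports of size $k$ from a matrix of rank $k-1$, with or without cyclic symmetry. Table 1 compares some counts from [2] with this bound. In its first seven columns, no $k$-balanced matrix can do better than the one listed in [2].

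**Table 1** Numbers of ESSs of support size $k$ found in [2], and the bound (2)

| $(n,k)$ | (8,4) | (9,5) | (10,4) | (10,6) | (12,4) | (14,4) | (16,4) | (13,5) | (18,4) | (21,9) |
|---|---|---|---|---|---|---|---|---|---|---|
| found in [2] | 20 | 27 | 50 | 35 | 105 | 196 | 336 | 169 | 522 | 4410 |
| $\Phi(n,k)$ | 20 | 27 | 50 | 35 | 105 | 196 | 336 | 182 | 540 | 7007 |

## 3 Support Size 3 Without the Sign Condition

An ESS of support size $k$ requires $\nu_-(\mathsf A)\ge k-1$. In case of equality, Proposition 2 and Theorem 4 give the bound $\Phi(n,k)$ provided that all $k$-element sets are concave. For $k=3$ this proviso can be dropped.

**Theorem 11** *Let $n\ge5$. Among all $\mathsf A\in\mathcal S^n$ with $\nu_-(\mathsf A)\le2$, the largest number of ESSs of support size $3$ is exactly $\Phi(n,3)$.*

*Proof* There is a linear map $\Pi:H\to\mathbb R^2$ such that $\mathbf v^\top\mathsf A\mathbf v\ge-\|\Pi\mathbf v\|^2$ on $H$. It is injective on every subspace on which $\mathsf A$ is negative-definite. Put $\mathbf y_i=\Pi(\mathbf e_i-\mathbf e_1)$. Every support of size $3$ then spans a nondegenerate triangle in the plane.

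Let $\mathbf p\ne\mathbf q$ be ESSs with supports $\{a,b,c\}$ and $\{a,b,c'\}$. We claim that $\mathbf y_c$ and $\mathbf y_{c'}$ lie on the same side of the line through $\mathbf y_a$ and $\mathbf y_b$. For $R=\{a,b\}$ we have $m_{cc}>0$ and $m_{c'c'}>0$, while Proposition 1(c) gives
$$m_{cc}\,p_c^2-2m_{cc'}\,p_cq_{c'}+m_{c'c'}\,q_{c'}^2<0 .$$
Hence $m_{cc'}>0$. Put $\mathbf z(t)=(1-t)\mathbf z_c+t\mathbf z_{c'}$. By (3), $\mathsf A$ is negative-definite on the plane $H_R+\mathbb R\,\mathbf z(t)$ for every $t\in[0,1]$. So $\det(\mathbf y_b-\mathbf y_a,\Pi\mathbf z(t))$ never vanishes. Its values at the endpoints are $\det(\mathbf y_b-\mathbf y_a,\mathbf y_c-\mathbf y_a)$ and $\det(\mathbf y_b-\mathbf y_a,\mathbf y_{c'}-\mathbf y_a)$, which proves the claim.

We can therefore orient each pair $\{a,b\}$ so that the third points of all supports of size $3$ containing it lie to its left. In the resulting tournament on $N$, every such support is a cyclic triangle. A tournament on $n$ vertices has at most $(n^3-n)/24$ cyclic triangles for odd $n$, and at most $(n^3-4n)/24$ for even $n$ [12]. This is $\Phi(n,3)$.

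For sharpness, take the distinct unit vectors $\mathbf u_j$ from the proof of Theorem 10, and let $\mathsf B$ be given by (7). For small $\varepsilon>0$, the matrix $\mathsf A_\varepsilon=-\mathsf F\mathsf F^\top+\varepsilon\mathsf B$ has at least $\Phi(n,3)$ ESSs of support size $3$. It remains to check its inertia.

As distributions on the circle,
$$\kappa''+\kappa=2\cos\theta-\tfrac{4\pi}3\,\delta_0+\tfrac{2\pi}3\,\delta_\pi .$$
Thus $\kappa(\theta)=\sum_{h\ge0}\kappa_h\cos h\theta$ with $\kappa_h=\frac{4-2(-1)^h}{3(h^2-1)}>0$ for $h\ge2$. For nonzero $\mathbf v\in H\cap\ker\mathsf F^\top$ we obtain
$$\mathbf v^\top\mathsf A_\varepsilon\mathbf v=\varepsilon\sum_{h\ge2}\kappa_h\Bigl|\sum_jv_j\,e^{\mathrm ih\theta_j}\Bigr|^2>0,$$
where strictness follows from Vandermonde's determinant. This subspace has codimension $2$ in $H$, so $\nu_-(\mathsf A_\varepsilon)\le2$. □

*Remark 3* The triples in the extremal example form the circle construction of Frankl and Füredi [9], of asymptotic density $1/4$. The exclusion rule of [16] does not imply the upper bound, since triple systems with at most two triples on any four points can reach density $2/7$ [9]. Even requiring all links to be bipartite allows densities above $1/4$ [17].

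*Remark 4* For $k\le2$ and $k\ge n-2$, the number $\Phi(n,k)$ equals the known maximum over all of $\mathcal S^n$. We do not know whether the hypotheses of Theorems 4, 5 and 11 can be removed for the other values of $k$. If they can, then $\gamma\le\varphi$.
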